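# Continual finite-sum minimization in high dimension: periodic retraining is optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Given losses that arrive one at a time, *continual finite-sum minimization* (CFSM) keeps a model close to the minimizer of every prefix sum. The aim is to predict as well as a retrained model without paying for retraining. We determine how far this is possible for Gaussian linear regression with $n$ examples and $d$ parameters. A learner may use any architecture, replay old examples, store polynomially many vectors of its own design, and retrieve any of them after seeing the test point. We count the vectors it reads. With $p=\min\{n,d\}$ and $D=\max\{n,d\}$, staying within $\epsilon$ of the test error of retraining costs

$$\tilde\Theta\Big(n+p\cdot\min\Big\{n,\ \frac{p^2}{D^2\epsilon}\Big\}\Big)$$

reads, unless the learner carries a working state of $\Omega(pd)$ bits. For $n\asymp d$ this is the cost of retraining from scratch every $\epsilon n$ examples. We also give a Gaussian stream of classification tasks on which $\mathcal O(d)$ replays solve a new task, while $o(d/\log d)$ reads and a subquadratic state leave every learner near chance. The lower bounds are unconditional.

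## 1 Introduction

*Finite-sum minimization* describes training on a fixed data set. For a growing data set, Mavrothalassitis et al. (2024) proposed CFSM, which asks for points $\hat x_1,\hat x_2,\dots$ with

$$\mathbb E\big[g_i(\hat x_i)-\min_x g_i(x)\big]\le\epsilon\quad\text{for every stage } i,\qquad g_i:=\frac1i\sum_{j\le i}f_j. \tag{1}$$

They solve (1) with $\tilde{\mathcal O}(n/\epsilon^{1/3})$ first-order oracles (FOs) under strong convexity. The paper *Continual finite-sum minimization under the Polyak-Łojasiewicz condition*, cited below as CFSM-PL, is motivated by neural networks. It obtains $\tilde{\mathcal O}(n/\sqrt\epsilon)$ FOs under the PL condition and two assumptions on the minimizers. Its experiments measure test accuracy, including how quickly it recovers when a class is added.

*Continual learning in high dimension:* Both rates treat the smoothness $L$ of a single loss as a constant. In the simplest large model, $L$ grows with the number of parameters.

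**Example 1 (Gaussian stream).** *Let $\theta\sim\mathcal N(0,I_d/d)$, $a_j\sim\mathcal N(0,I_d)$ and $\xi_j\sim\mathcal N(0,1)$ be independent, and let $y_j=\langle a_j,\theta\rangle+\xi_j$. Take $f_j(x)=\frac12(\langle a_j,x\rangle-y_j)^2$, with $\frac d2\|x\|^2$ added to $f_1$. Then $g_i$ is minimized at*

$$x_i^\star=H_i^{-1}\sum_{j\le i}y_ja_j,\qquad H_i=dI+\sum_{j\le i}a_ja_j^\top .$$

*The posterior of $\theta$ is $\mathcal N(x_i^\star,H_i^{-1})$, so retraining is Bayes optimal. With high probability $g_i$ has constant condition number, but $L\approx d$.*

On this stream one can retrain periodically, replay with any schedule, run variance reduction, maintain a covariance matrix, or retrieve stored vectors at test time. Does any of these beat periodic retraining? Counting FOs cannot answer this, because one gradient essentially reveals an example and all later work on it is free. We therefore charge for reading any stored vector, whatever it encodes.

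**Our contribution and results:** We find the optimal cost for every ratio of $n$ to $d$, up to one logarithmic factor.

**Main Result.** *On the Gaussian stream, a learner whose working state has at most $cpd$ bits needs $\tilde\Omega(n+p\min\{n,p^2/(D^2\epsilon)\})$ reads to stay within $\epsilon$ of retraining. Periodic recomputation, with one gradient per example in between, attains this bound.*

For $n=d$ the cost is $\tilde\Theta(n\min\{n,1/\epsilon\})$. In particular, matching a model that is $B$ examples out of date takes $\tilde\Omega(n/B)$ reads per example. At the accuracy $\epsilon=1/n$ emphasized in both CFSM papers, the cost is quadratic.

Table 1: Upper and lower bounds for continual minimization

| Result | Cost | Scope |
|---|---|---|
| Mavrothalassitis et al. (2024) | $\tilde{\mathcal O}(n/\epsilon^{1/3})$ | strongly convex, constant $L$ |
| CFSM-PL | $\tilde{\mathcal O}(n/\sqrt\epsilon)$ | PL, constant $L$ |
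| Mavrothalassitis et al. (2024) | not $\mathcal O(n/\epsilon^\alpha)$ for $\alpha<1/4$ | linear-span methods, worst-case data |
| Jiang et al. (2023) | time $\Omega(d^{2-o(1)})$ per insertion | assumes the OMv conjecture; worst-case data, high accuracy |
| Theorem 1 with $n=d$ | $\tilde\Theta(n\min\{n,1/\epsilon\})$ | all learners with subquadratic state, Gaussian data |

**Remark 1.** *Memory lower bounds are known for continual learning (Chen et al., 2022) and for streaming linear prediction (Sharan et al., 2019; Dagan et al., 2019). They restrict storage and access to past data. Our learner keeps all of its data, has random access to it, and may re-encode it freely.*

**Remark 2.** *Our argument descends from richness and cell sampling (Miltersen et al., 1998; Panigrahy et al., 2010). The closest results concern exact matrix–vector and vector–matrix–vector products over finite fields (Clifford et al., 2015; Chattopadhyay et al., 2018). That a short message leaves most directions uncertain also underlies the Gap-Hamming bound of Chakrabarti & Regev (2012) and the orthogonal vector game of Marsden et al. (2022). Here the query is supplied by ordinary random examples, and the answer only has to be statistically accurate.*

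The contributions are the following.

**1.** Matching upper and lower bounds on the cost of keeping up with retraining (Theorem 1).

**2.** A lower bound of $\Omega(n\min\{n,1/\epsilon\})$ FOs for (1) on well-conditioned prefix sums, with no linear-span restriction (Corollary 1).

**3.** A gap between near-perfect and near-chance accuracy on a newly arrived task (Theorem 2).

## 2 Preliminaries and results

The letters $c,C$ denote positive absolute constants that may change between lines. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put

$$p=\min\{n,d\},\qquad D=\max\{n,d\}\ge2,\qquad \eta=\frac{nd^2}{D^4}=\frac{p^2}{nD^2}.$$

**Definition 1 (Learner).** *An $(M,N,w)$-learner has a working state of $M$ bits, $N$ writable cells of $w$ bits each, and an archive holding all past examples exactly. A* read *returns one cell or one archived example, chosen adaptively. Writing, computation, random bits and scratch space within a stage are free. Only the state, the cells and the archive persist between stages. The* cost *is the number of examples received plus the number of reads.*

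With $w=\mathcal O(d\log D)$, a cell can hold a gradient, a checkpoint, a row of a preconditioner or a cached key. Some limit on $M$ is needed, since $\mathcal O(pd\log D)$ bits hold either the data or its Gram matrix.

**Definition 2 (Accuracy).** *At stage $i\le2n$ of the Gaussian stream, the learner sees $a_i$, predicts $\hat y_i$, and then sees $y_i$. It may read at any moment. Its excess error is*

$$e_i:=\mathbb E(\hat y_i-y_i)^2-\mathbb E(\langle a_i,x^\star_{i-1}\rangle-y_i)^2=\mathbb E(\hat y_i-\langle a_i,x^\star_{i-1}\rangle)^2 .$$

*The learner is $\epsilon$-accurate if $\frac1n\sum_{i=n+1}^{2n}e_i\le\epsilon$.*

For a stream of length $n_0$, let $\ell(t)=\ln\sum_{j\le t}\binom{n_0+N}{j}$. This is the logarithm of the number of sets of at most $t$ readable items.

**Theorem 1.** *There are absolute constants $c_0,c,C$ such that the following holds whenever $p\ge C\log D$.*

*(a) Let $t$ be an integer with*

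$$t\le c_0p,\qquad M+tw\le c_0pd,\qquad \ell(t)\le c_0d. \tag{2}$$

*Every $\epsilon$-accurate $(M,N,w)$-learner has expected cost at least $c\,(n+t\min\{n,p^2/(D^2\epsilon)\})$.*

*(b) For $\epsilon\ge D^{-10}$, Algorithm 1 with a suitable period is $\epsilon$-accurate and costs at most $C\,(n+p\min\{n,p^2/(D^2\epsilon)\})$. It uses $M,w=\mathcal O(d\log D)$, with no cells if $n\le d$ and $d+1$ cells otherwise.*

Suppose $M\le c_0pd/2$. With polynomially many cells of $\mathcal O(d\log D)$ bits, (2) allows $t\asymp p/\log D$, which gives the Main Result. With no cells and $n\le d$, it allows $t\asymp n$, and the bounds match up to a constant.

**Corollary 1.** *Let $n=d\ge C$ and $\epsilon\le c$. Any method that solves (1) on the first $2n$ losses of Example 1, and keeps at most $cn^2$ bits between stages, uses $\Omega(n\min\{n,1/\epsilon\})$ FOs in expectation.*

These prefix sums are $\frac12$-strongly convex, hence PL. They also satisfy the diminishing-returns assumption of CFSM-PL in mean square. Indeed, each example lowers $\mathbb E\operatorname{tr}H^{-1}$ by at most $\mathbb E\operatorname{tr}H^{-2}\le1/d$, so for $j<i\le 2n$,

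$$\mathbb E\|x_i^\star-x_j^\star\|^2=\mathbb E\operatorname{tr}(H_j^{-1}-H_i^{-1})\le\frac{i-j}{d}\le2\,\frac{i-j}{i}.$$

The same inequality shows that for $n\asymp d$ it suffices to retrain every $\lceil\epsilon d\rceil$ stages and do nothing in between. Corollary 1 does not contradict the earlier upper bounds, whose constants grow with $L$.

We use four standard facts.

- **(G1)** The singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt{\min\{m,d\}}+s$ of $\sqrt{\max\{m,d\}}$ with probability at least $1-2e^{-s^2/2}$ (Davidson & Szarek, 2001).
- **(G2)** If $Z$ is $k\times d$ standard Gaussian, $k\le d$, and $Y$ is fixed and symmetric, then $\|ZYZ^\top-\operatorname{tr}(Y)I\|$ has $L^q$ norm at most $C_q\|Y\|\sqrt{kd}$. This is the Hanson–Wright inequality (Rudelson & Vershynin, 2013) with a union bound over a $1/4$-net.
- **(G3)** A random vector $X$ at KL divergence $K$ from the standard Gaussian can be coupled with a standard Gaussian $X'$ so that $\mathbb E\|X-X'\|^2\le2K$ (Talagrand, 1996). In particular $\|\mathbb EX\|^2\le2K$.
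- **(G4)** A function of two independent uniform unit vectors in $\mathbb R^d$ that is $1$-Lipschitz in each exceeds its mean by $s$ with probability at most $2e^{-cds^2}$ (Ledoux, 2001).

## 3 Our method and lower bound

The method recomputes the minimizer at sparse *anchor* stages. In between, it accumulates the gradient at the anchor, as CSVRG does (Mavrothalassitis et al., 2024), and takes a single step.

---
**Algorithm 1** Periodic recomputation with period $k$

1. **for** $i=n,\dots,2n-1$, after seeing $y_i$ **do**
2. &emsp;**if** $k$ divides $i-n$ **then** $x\leftarrow x_i^\star$ and $v\leftarrow0$ &emsp; ▷ $\mathcal O(p)$ reads after the first anchor
3. &emsp;**else** $v\leftarrow v+(y_i-\langle a_i,x\rangle)a_i$ &emsp; ▷ no reads
4. &emsp;$\hat x_i\leftarrow x+v/(d+\max\{i,d\})$
5. &emsp;predict $\hat y_{i+1}=\langle a_{i+1},\hat x_i\rangle$
---

**Lemma 1 (Drift).** *If the latest anchor is $m$ and $i-m\le p$, then $\mathbb E\|\hat x_i-x_i^\star\|^2\le C(i-m)\eta$.*

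Appendix A proves Lemma 1 and Theorem 1(b). The rest of this section shows that every learner drifts at this same rate until it pays for more than $t$ reads.

**Views.** Freeze the state and the cells at the end of a stage, and call this the *snapshot*. The *old items* are the cells and the examples received so far. Let $\mathcal T$ be the family of sets of at most $t$ old items. Let $\mathbf T$ be the set of old items that the learner reads between the snapshot and a later output. Since $\mathbf T$ depends on the new data, we control all $T\in\mathcal T$ at once.

**Lemma 2 (Views).** *Suppose the snapshot is a function of a collection of random variables, the* past*, and that $z$ is independent of the past. For each $T\in\mathcal T$, suppose the past splits into a $\sigma$-field $\mathcal G_T$ and an independent standard Gaussian array $X_T$. Let $W_T$ be a $b$-bit function of the past and put $\mathcal F_T=\sigma(\mathcal G_T,W_T)$. Let $K_T$ be the KL divergence of the law of $X_T$ given $\mathcal F_T$ from the standard Gaussian.*

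*(i) $\mathbb E\exp(\max_TK_T)\le2^b|\mathcal T|$.*

*(ii) Suppose $(\mathcal F_T,z)$ determines the random bits, the frozen state, the items in $T$ and all new data. Then it determines the event $\{\mathbf T=T\}$ and the output on that event. The law of the past given $(\mathcal F_T,z)$ equals its law given $\mathcal F_T$.*

For the Gaussian stream, assume (2) and take the snapshot after stage $m$, where $n\le m<2n$. Let $A$ be the $m\times d$ matrix of old covariates, and put

$$Y=H_m^{-1},\qquad \beta=\frac1{1+\operatorname{tr}Y}\in[\tfrac12,1].$$

Let $\mathcal E$ be the event that

$$\tfrac{D}{16}I\preceq H_m\preceq16DI,\qquad\max_{j\le m}\|a_j\|^2\le4d,\qquad\|\theta\|\le2,\qquad\|\theta-x_m^\star\|\le2. \tag{3}$$

We apply Lemma 2 with the following choices.

- The past consists of $A$, $\theta$, $\xi_1,\dots,\xi_m$ and the learner's random bits.
- $X_T$ consists of the rows of $A$ outside $T$, and $\mathcal G_T$ is generated by the rest of the past.
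- $W_T$ consists of the frozen state, the cells in $T$, and a hint of $\mathcal O(d\log D)$ bits. The hint says whether $\mathcal E$ holds. If it does, the hint also gives $\tilde x$ and $\tilde\beta\in[\frac12,1]$ within $D^{-2}$ of $x_m^\star$ and $\beta$.
- $z$ consists of the $k\times d$ matrix $Z$ of the next $k$ covariates, their label noises, and the test point $a=a_{m+k+1}$.

Write $y_Z$ for the new labels. On $\mathcal E$, put $v=Z^\top(y_Z-Z\tilde x)$, which is determined by $(\mathcal F_T,z)$. The next lemma says that the correct prediction is nearly linear in $Y$.

**Lemma 3 (Linearization).** *We have $\Pr[\mathcal E]\ge0.99$. For $1\le k\le d$,*

$$\mathbb E\big[(\langle a,x^\star_{m+k}\rangle-\langle a,\tilde x\rangle-\tilde\beta\,a^\top Yv)^2\,\mathbf 1_{\mathcal E}\big]\le Ck^2\eta/n .$$

For a symmetric matrix $B$, let $V_T(B)$ be the variance of $\langle B,Y\rangle$ given $\mathcal F_T$. One view can make this variance small only on a small subspace.

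**Lemma 4 (Few known directions).** *Suppose $\mathcal E$ holds and $K_T\le3c_0pd$. There is an $\mathcal F_T$-measurable space $\mathcal V_T$ of symmetric matrices, of dimension at most $d^2/200$, such that*

$$V_T(B)\ge\frac{cn}{D^4}\operatorname{dist}_F(B,\mathcal V_T)^2\quad\text{for all symmetric }B.$$

Let $a\odot v=(av^\top+va^\top)/2$, so that $a^\top Yv=\langle a\odot v,Y\rangle$. Fresh data avoid all the spaces $\mathcal V_T$ simultaneously, so no choice of reads helps.

**Lemma 5 (No good view).** *For $1\le k\le d$, with probability at least $0.9$, the event $\mathcal E$ holds and $V_T(a\odot v)\ge ck\eta$ for every $T\in\mathcal T$.*

Together these lemmas give the converse of Lemma 1.

**Lemma 6 (Unavoidable drift).** *There are absolute constants $c_1,c_2\in(0,1)$ with the following property. Let $1\le k\le c_1p$. If, with probability at least $1/2$, the learner makes at most $t$ reads during stages $m+1,\dots,m+k+1$, then $e_{m+k+1}\ge c_2k\eta$.*

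Lemma 6 holds however much work was done before the snapshot. Lemmas 2–5 are proved in Appendices B–E. Appendix F proves Lemma 6 and sums it over windows to obtain Theorem 1(a).

## 4 Learning a new task

On an i.i.d. stream, a stale model is only slightly worse than a fresh one. When a new task arrives, the difference can be total. We use a Gaussian discriminant model in which all tasks share an unknown covariance.

Let $d\ge16$ be a multiple of $4$, let $\lambda,R\ge1$, and let $2\le k\le d/R^2$. A standard Gaussian matrix $G\in\mathbb R^{d\times d/2}$ is drawn once. Each task draws a mean $u\sim\mathcal N(0,\tau^2I)$, where $\tau^2=R/\sqrt{kd}$. It then supplies, in one stage, $k$ independent examples $(a,y)$ with

$$y\sim\mathrm{Unif}\{\pm1\},\qquad a=yu+\sqrt{\lambda/d}\;G\zeta+\xi,$$

where $\zeta$ and $\xi$ are standard Gaussian vectors. Accuracy is measured on a fresh example of the newest task and averaged over all randomness.

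**Theorem 2.** *(a) Suppose a learner receives a new task, makes at most $t\le d/4-k$ reads, and outputs an arbitrary classifier $h:\mathbb R^d\to\{\pm1\}$. Whatever it did before, its accuracy is at most*

$$\frac12+2R\sqrt{\frac1\lambda+\frac{M+tw}{d^2}+\frac{\ell(t)}d}.$$

*(b) If the earlier tasks contain $64d$ disjoint same-task pairs of examples, then $128d$ reads, with no state and no cells, give accuracy at least $1-320/R^2-2e^{-d/2}$.*

The proof is in Appendix G. For any $\gamma>0$, we can fix $R$ and then $\lambda$ so that, for large $d$, replay reaches accuracy $1-\gamma$. With polynomially many examples and vector-sized cells, a learner with $M=o(d^2)$ and $t=o(d/\log d)$ stays below $\frac12+\gamma$.

If the stream has $\Theta(d)$ examples and there are no cells, a learner with a subquadratic state must therefore replay a constant fraction of its history for each new task. Streaming discriminant analysis (Hayes & Kanan, 2020) avoids replay by carrying a $d\times d$ matrix, which is the other option the theorem leaves.

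## 5 Conclusion

We determined the cost of continually matching a retrained model in Gaussian linear regression. When the numbers of examples and parameters are comparable, no learner with a subquadratic state improves on periodic retraining by more than a logarithmic factor. On a stream of tasks, skipping this work can reduce accuracy on the newest task to near chance.

**Limitations:** A factor $\log D$ remains between the bounds in general. Reads translate into time $\Omega(d)$ each for algorithms that handle dense vectors, but not for arbitrary word-RAM algorithms. Theorem 2, unlike Theorem 1, does not allow reads after the test point is seen. Deletions and non-Gaussian designs are not treated.

## A Proof of Lemma 1 and Theorem 1(b)

*Proof of Lemma 1.* Let $l=i-m$, let $Z$ hold the $l$ new covariates, and put $\rho=y_Z-Zx_m^\star$. The algorithm holds $v=Z^\top\rho$, and the normal equations give $x_i^\star-x_m^\star=H_i^{-1}v$. With $h_0=d+\max\{i,d\}\ge D$,

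$$x_i^\star-\hat x_i=(H_i^{-1}-h_0^{-1}I)\,v .$$

The vector $v$ lies in the span of $a_1,\dots,a_i$. Apply (G2) with $Y=I$ to the smaller of the two Gram matrices of these covariates. It shows that every eigenvalue $h$ of $H_i$ on this span satisfies $|h-h_0|\le\Lambda$, where $\|\Lambda\|_{L^q}\le C_q\sqrt{nd}$.

If $\Lambda\le h_0/2$, then $|h^{-1}-h_0^{-1}|\le2\Lambda/h_0^2$. Otherwise $|h^{-1}-h_0^{-1}|\le1/d\le(2\Lambda/h_0)^3/d$. The sum of these two bounds has $L^4$ norm at most

$$C\frac{\sqrt{nd}}{D^2}\Big(1+\frac nD\Big)\le 2C\frac{\sqrt{nd}}{D^2}.$$

Given $\theta$ and the first $m$ examples, $\rho\sim\mathcal N(0,(1+\|\theta-x_m^\star\|^2)I_l)$. The moments of $\|\theta-x_m^\star\|$ are bounded because $H_m^{-1}\preceq I/d$. So (G1) and Hölder's inequality give $\|v\|_{L^4}\le C\sqrt{dl}$. Cauchy–Schwarz now bounds the mean squared error by $Cl\,nd^2/D^4=Cl\eta$. □

*Proof of Theorem 1(b).* Take $k=\min\{p,\lceil c\epsilon/\eta\rceil\}$. Then $i-m\le k-1\le c\epsilon/\eta$, and Lemma 1 gives $e_{i+1}=\mathbb E\|\hat x_i-x_i^\star\|^2\le\epsilon/4$.

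If $n\le d$, each anchor rereads at most $2n$ examples. If $n>d$, keep $H_m$ and $\sum_{j\le m}y_ja_j$ in $d+1$ cells. The first anchor then costs $n$ reads. Each later one reads the cells and the $k\le d$ newest examples. In both cases the total is $\mathcal O(n+pn/k)$, which is the stated bound.

To use finite precision, clip all data to $[-D,D]$, and round the data and the anchors to multiples of $D^{-C}$. Every stored number then has $\mathcal O(\log D)$ bits. Since $H_i\succeq I$, the prediction is a $D^{\mathcal O(1)}$-Lipschitz function of the clipped data and the anchor. Clipping occurs with probability at most $D^{\mathcal O(1)}e^{-cD}$. For large $C$, the prediction therefore changes by at most $D^{-5}/2\le\sqrt\epsilon/2$ in $L^2$. □

## B Proof of Lemma 2

(i) Given $\mathcal G_T$ and $W_T=s$, the array $X_T$ is a standard Gaussian conditioned on an event of probability $\pi_s=\Pr[W_T=s\mid\mathcal G_T]$. Thus $K_T=\ln(1/\pi_s)$, and

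$$\mathbb E[e^{K_T}\mid\mathcal G_T]=\sum_{s:\pi_s>0}\pi_s/\pi_s\le2^b.$$

Summing over $T$ proves (i).

(ii) Run the learner from the snapshot, keeping track of its writes. Abort if it asks for an old item outside $T$. This simulation uses only $(\mathcal F_T,z)$. It finishes having read exactly $T$ if and only if $\mathbf T=T$, and it then produces the true output. The last claim holds because $z$ is independent of the past. □

## C Proof of Lemma 3

Here and below, $c_0$ is chosen small first. The constant in $p\ge C\log D$ is then chosen large, which also makes $p$, $d$ and $D$ large.

By (G1), the spectral bounds in (3) fail with probability at most $4e^{-D/32}$. For the lower one, use $H_m\succeq dI$ if $D\le16d$, and (G1) with $s=\sqrt D/4$ otherwise. By Gaussian concentration, the remaining conditions fail with probability at most $(2n+2)e^{-d/2}$. Hence $\Pr[\mathcal E]\ge0.99$.

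Fix a past in $\mathcal E$. Put $\rho=y_Z-Zx_m^\star$ and $S=ZYZ^\top$. Woodbury's identity gives

$$x^\star_{m+k}-x_m^\star=YZ^\top(I+S)^{-1}\rho .$$

Moreover $(I+S)^{-1}-\beta I=\beta(I+S)^{-1}(\operatorname{tr}(Y)I-S)$. Therefore

$$\|x^\star_{m+k}-x_m^\star-\beta YZ^\top\rho\|\le\|Y\|\,\|Z\|\,\|S-\operatorname{tr}(Y)I\|\,\|\rho\|.$$

The first factor is at most $16/D$. The other three have $L^6$ norms at most $C\sqrt d$, $C\sqrt{kd}/D$ and $C\sqrt k$, by (G1), (G2) and (3). So the product has $L^2$ norm at most $Ckd/D^2$.

Replacing $(x_m^\star,\beta)$ by $(\tilde x,\tilde\beta)$ adds at most $D^{-2}\big(1+\|Y\|\|Z\|(\|\rho\|+\|Z\|)\big)$, which has $L^2$ norm at most $CD^{-2}$. Finally, $a$ is a standard Gaussian independent of this error vector, and $k^2d^2/D^4=k^2\eta/n$. □

## D Proof of Lemma 4

*Step 1: the variance without a view.* Let $A'$ be an $m\times d$ standard Gaussian matrix, $H'=dI+A'^\top A'$ and $Y'=H'^{-1}$. The law of $Y'$ is invariant under orthogonal conjugation, which acts irreducibly on traceless symmetric matrices. Hence there is a number $\sigma^2$ with

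$$\operatorname{Var}\langle B,Y'\rangle=\sigma^2\|B\|_F^2\quad\text{for all traceless symmetric }B.$$

Write $X^\circ$ for the traceless part of $X$, and let $h_1,\dots,h_d$ be the eigenvalues of $H'$. Then

$$\|Y'^\circ\|_F^2=\frac1{2d}\sum_{i,j}(h_i^{-1}-h_j^{-1})^2\ge\frac{\|H'^\circ\|_F^2}{\|H'\|^4}.$$

The off-diagonal entries alone give $\mathbb E\|H'^\circ\|_F^2\ge md(d-1)$. By Cauchy–Schwarz, the event $\|H'\|>16D$ contributes at most $D^{\mathcal O(1)}e^{-D/64}$ to this expectation. Since $\mathbb EY'^\circ=0$ and the space has dimension less than $d^2$, we obtain $\sigma^2\ge cn/D^4$.

*Step 2: a view barely moves the law of $Y$.* Work conditionally on $\mathcal F_T$. Couple the rows of $A$ outside $T$ to those of $A'$ by (G3), and draw the remaining rows of $A'$ independently. By (2) and (3),

$$\mathbb E\|A-A'\|_F^2\le2K_T+5td\le11c_0pd .$$

The hint records $\mathcal E$, so $A$ satisfies (3) almost surely under the conditional law. If $H'$ also satisfies the spectral bounds, then $Y-Y'=Y(H'-H_m)Y'$ gives

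$$\|Y-Y'\|_F\le(16/D)^2\cdot8\sqrt D\,\|A-A'\|_F .$$

Otherwise $\|Y-Y'\|_F\le1$, because both matrices lie between $0$ and $I/d$. Consequently

$$\mathbb E\|Y-Y'\|_F^2\le Cc_0\frac{pd}{D^3}+4e^{-D/32}\le Cc_0\frac{nd^2}{D^4}\le Cc_0\sigma^2d^2. \tag{4}$$

*Step 3: counting directions.* Let $\mathcal V_T$ be spanned by the eigenvectors of the quadratic form $V_T$ with eigenvalue below $\sigma^2/4$. Then $V_T(B)\ge\frac{\sigma^2}4\operatorname{dist}_F(B,\mathcal V_T)^2$.

The traceless matrices in $\mathcal V_T$ form a space of dimension $s\ge\dim\mathcal V_T-1$. Let $\Pi$ be the projection onto it, and let $\bar Y=\mathbb E[Y\mid\mathcal F_T]$. We have

$$\mathbb E\|\Pi(Y-\bar Y)\|_F^2\le\sigma^2s/4,\qquad\mathbb E\|\Pi(Y'-\bar Y)\|_F^2\ge\sigma^2s .$$

The triangle inequality in $L^2$ gives $\sigma^2s/4\le\mathbb E\|Y-Y'\|_F^2$. By (4), $s\le Cc_0d^2$, with $C$ independent of $c_0$. So $\dim\mathcal V_T\le d^2/200$ for small $c_0$. □

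## E Proof of Lemma 5

The string $W_T$ has $b\le M+tw+Cd\log D\le2c_0pd$ bits, and $|\mathcal T|\le e^{c_0d}$. By Lemma 2(i) and Markov's inequality, $\max_TK_T\le3c_0pd$ with probability at least $0.99$. Fix a past in $\mathcal E$ with this property. All the spaces $\mathcal V_T$ are now fixed, and only $z$ is random.

Put $r=\theta-\tilde x$ and $\tilde\rho=y_Z-Z\tilde x$. Then $\tilde\rho$ is $Zr$ plus label noise, so $\tilde\rho\sim\mathcal N(0,(1+\|r\|^2)I_k)$. Let $P$ be the projection onto $r^\perp$. The matrix $ZP$ is independent of $\tilde\rho$. Hence, given $\tilde\rho$, the vector $Pv=(ZP)^\top\tilde\rho$ has law $\mathcal N(0,\|\tilde\rho\|^2P)$. After adding an auxiliary Gaussian coordinate along $r$, we can write

$$v=\|\tilde\rho\|\,g+\alpha r,$$

where $\alpha$ is a scalar and $g$ is standard Gaussian and independent of $(a,\tilde\rho)$.

Let $\mathcal V_T^+=\mathcal V_T+\{x\odot r:x\in\mathbb R^d\}$, which has dimension at most $d^2/100$. Let $\bar a$ and $\bar g$ be the unit vectors along $a$ and $g$. Then

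$$\operatorname{dist}_F(a\odot v,\mathcal V_T)\ge\|\tilde\rho\|\,\|a\|\,\|g\|\operatorname{dist}_F(\bar a\odot\bar g,\mathcal V_T^+).$$

Let $\phi_T$ be the Frobenius norm of the projection of $\bar a\odot\bar g$ onto $\mathcal V_T^+$. It is $1$-Lipschitz in each of $\bar a$ and $\bar g$. Since $\mathbb E(\bar a^\top B\bar g)^2=\|B\|_F^2/d^2$, we have $\mathbb E\phi_T^2\le1/100$. By (G4), $\Pr[\phi_T>1/2]\le2e^{-cd}$.

For small $c_0$, a union bound gives $\phi_T\le1/2$ for all $T$ with probability at least $0.99$. As $\|\bar a\odot\bar g\|_F^2\ge1/2$, its squared distance to every $\mathcal V_T^+$ is then at least $1/4$.

With probability at least $0.98$, we also have $\|\tilde\rho\|^2\ge ck$ and $\|a\|^2,\|g\|^2\ge d/2$. On all these events, Lemma 4 gives $V_T(a\odot v)\ge c\,nkd^2/D^4=ck\eta$ for every $T$. The failure probabilities sum to less than $0.1$. □

## F Proof of Lemma 6, Theorem 1(a) and Corollary 1

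*Proof of Lemma 6.* Let $\hat y=\hat y_{m+k+1}$. By Lemma 2(ii), $(\mathcal F_T,z)$ determines the event $\mathcal E\cap\{\mathbf T=T\}$. On that event it also determines $\hat y,a,v,\tilde x$ and $\tilde\beta$, while $a^\top Yv$ has conditional variance $V_T(a\odot v)$. A mean squared error is at least the variance, so

$$\mathbb E\big[(\hat y-\langle a,\tilde x\rangle-\tilde\beta a^\top Yv)^2\mathbf 1_{\mathcal E}\big]\ge\frac14\sum_{T\in\mathcal T}\mathbb E\big[V_T(a\odot v)\,\mathbf 1_{\mathcal E\cap\{\mathbf T=T\}}\big].$$

With probability at least $0.4$, both $\mathbf T\in\mathcal T$ and the conclusion of Lemma 5 hold. The right-hand side is therefore at least $ck\eta$. By Lemma 3 and the triangle inequality,

$$\sqrt{e_{m+k+1}}\ge\sqrt{k\eta}\,\big(\sqrt c-\sqrt{Ck/n}\big).$$

This proves the claim for $k\le c_1p$ with $c_1$ small. □

*Proof of Theorem 1(a).* Put $k=\lceil8\epsilon/(c_2\eta)\rceil$, so that $n/k\ge c\min\{n,p^2/(D^2\epsilon)\}$. The cost is always at least $2n$. If $2k>c_1p$, then $tn/k\le Cn$ and we are done.

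Otherwise, stages $n+1,\dots,2n$ contain at least $n/(4k)$ disjoint windows of $2k$ consecutive stages. Call a window *cheap* if it contains at most $t$ reads with probability at least $1/2$. By Lemma 6, the excess errors in a cheap window sum to at least

$$c_2\eta\sum_{l=1}^{2k-1}l\ge c_2\eta k^2.$$

The total excess error is at most $\epsilon n$, so at most $\epsilon n/(c_2\eta k^2)\le n/(8k)$ windows are cheap. At least $n/(8k)$ windows remain, and each contains at least $t/2$ reads in expectation. □

*Proof of Corollary 1.* For $i\le2n=2d$, the Hessian $H_i/i$ is at least $I/2$. Hence (1) implies $\mathbb E\|\hat x_i-x_i^\star\|^2\le4\epsilon$. Build a learner that runs stage $i$ of the method at the start of stage $i+1$, answers each FO with one read, and predicts $\langle a_{i+1},\hat x_i\rangle$. It is $4\epsilon$-accurate, and its cost is at most $2n$ plus the number of FOs. Apply Theorem 1(a) with $N=w=0$ and $t=\lfloor cn\rfloor$. For small $\epsilon$ and large $n$, the additive $2n$ is absorbed. □

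## G Proof of Theorem 2

*Proof of (a).* Take the snapshot just before the new task.

*Step 1: the views.* Let $z=(u+y_j\xi_j)_j$, where $j$ ranges over the new examples. Let the past consist of $G$, the learner's random bits, all variables of earlier tasks, and the pairs $(y_j,\zeta_j)$ of the new examples. Then $(u,z)$ is independent of the past. Given $z$, the mean $u$ is an isotropic Gaussian around $\bar u=\mathbb E[u\mid z]$, and

$$\bar u\sim\mathcal N(0,s^2I),\qquad s^2=\frac{k\tau^4}{1+k\tau^2}\le\frac{R^2}d .$$

Put $q=d/4$. For $T\in\mathcal T$, choose a $\frac d2\times q$ matrix $U_T$ with orthonormal columns that are orthogonal to the vectors $\zeta_j$ of the new examples and of the examples in $T$. This is possible because $k+t\le d/4$, and the choice depends only on those vectors.

Let $X_T=GU_T$. Let $\mathcal G_T$ be generated by $G(I-U_TU_T^\top)$ and the past other than $G$. Let $W_T$ be the frozen state and the cells in $T$. Then Lemma 2 applies with $b=M+tw$.

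*Step 2: accuracy is bounded by Fisher information.* Condition on $(\mathcal F_T,z)$ with $\mathbf T=T$, which fixes $h$. For the test example, put

$$\zeta'=U_T^\top\zeta,\qquad\nu=\sqrt{\lambda/d}\,X_T\zeta'+\xi .$$

The test point is $y\bar u+\nu$ plus the two terms $y(u-\bar u)$ and $\sqrt{\lambda/d}\,G(I-U_TU_T^\top)\zeta$. These terms are independent of $(y,\zeta',\nu)$. So $h$ does no better than the best test based on $(\zeta',y\bar u+\nu)$.

Let $\varphi$ be the density of $\nu$ given $\zeta'$. Given $\zeta'$, that test exceeds accuracy $\frac12$ by

$$\frac14\int|\varphi(x-\bar u)-\varphi(x+\bar u)|\,dx\le\frac12\int|\langle\bar u,\nabla\varphi(x)\rangle|\,dx .$$

Since $\xi$ is an independent standard Gaussian, $\nabla\ln\varphi(\nu)=-\psi$, where $\psi=\mathbb E[\xi\mid\nu,\zeta',\mathcal F_T]$. Define $J_T=\mathbb E[\psi\psi^\top\mid\mathcal F_T]$. This matrix depends only on the past, and Jensen's inequality gives $0\preceq J_T\preceq I$. Averaging and applying Cauchy–Schwarz,

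$$\text{accuracy}\le\tfrac12+\tfrac12\sqrt{\mathbb E\max_T\bar u^\top J_T\bar u}. \tag{5}$$

*Step 3: each $J_T$ has small trace.* Condition on $\mathcal F_T$ and $\zeta'$. Write $\nu=\kappa X_Te+\xi$, where $e=\zeta'/\|\zeta'\|$ and $\kappa^2=\lambda\|\zeta'\|^2/d$. Let $K(e)$ be the KL divergence of $X_Te$ from $\mathcal N(0,I)$. Then

$$\tfrac12\mathbb E\|\psi\|^2\le I(\xi;\nu)\le\mathbb E_\xi\,\mathrm{KL}\big(\mathrm{law}(X_Te+\xi/\kappa\mid\xi)\,\big\|\,\mathcal N(0,I)\big)=K(e)+\frac d{2\kappa^2}.$$

The first inequality is (G3), applied to the law of $\xi$ given $\nu$. The second is the variational upper bound on mutual information. For the equality, a shift by $x$ adds $\langle x,\mathbb EX_Te\rangle+\|x\|^2/2$ to the divergence, and $\mathbb E\xi=0$.

Divergence from a product measure is superadditive, so $\sum_iK(e_i)\le K_T$ for every orthonormal basis of $\mathbb R^q$. Hence $\mathbb E_eK(e)\le K_T/q$. Also $\mathbb E\|\zeta'\|^{-2}=1/(q-2)\le8/d$. Together these give

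$$\operatorname{tr}J_T\le\frac{8K_T}d+\frac{8d}\lambda .$$

*Step 4: all views at once.* For a standard Gaussian $g$ and $0\preceq J\preceq I$,

$$\mathbb Ee^{g^\top Jg/4}=\det(I-J/2)^{-1/2}\le e^{\operatorname{tr}J/2}.$$

Take $g=\bar u/s$, which is independent of the past. Jensen's inequality gives $\mathbb E\max_T(g^\top J_Tg-2\operatorname{tr}J_T)\le4\ell(t)$. Lemma 2(i) gives $\mathbb E\max_TK_T\le b+\ell(t)$. Therefore

$$\mathbb E\max_T\bar u^\top J_T\bar u\le\frac{R^2}d\Big(\frac{16(b+\ell(t))}d+\frac{16d}\lambda+4\ell(t)\Big)\le16R^2\Big(\frac1\lambda+\frac b{d^2}+\frac{\ell(t)}d\Big).$$

Substituting this into (5) proves (a). □

*Proof of (b).* Fix $G$ and let $\Sigma=I+\frac\lambda dGG^\top$. Each pair yields an independent sample $(y_ja_j-y_{j'}a_{j'})/\sqrt2\sim\mathcal N(0,\Sigma)$. By (G1), the empirical second-moment matrix $\hat\Sigma$ of the $64d$ samples satisfies $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$ with probability at least $1-2e^{-d/2}$. Fix such a $\hat\Sigma$ and put $B=\hat\Sigma^{-1}$.

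Let $\hat u$ be the average of $y_ja_j$ over the new task, and classify by the sign of $\hat u^\top Ba$. The signed margin on a test example is

$$(u+\delta)^\top B(u+\delta'),\qquad\delta\sim\mathcal N(0,\Sigma/k),\quad\delta'\sim\mathcal N(0,\Sigma),$$

with $u,\delta,\delta'$ independent. The matrix $\Sigma$ has the eigenvalue $1$ with multiplicity $d/2$. So the margin has mean $\tau^2\operatorname{tr}B\ge\tau^2d/4$.

The four terms of the margin are uncorrelated. Using $\Sigma\succeq I$, $\|\Sigma^{1/2}B\Sigma^{1/2}\|\le2$ and $\tau^2\le1/k$, its variance is

$$2\tau^4\operatorname{tr}B^2+\tau^2\Big(1+\frac1k\Big)\operatorname{tr}(B\Sigma B)+\frac1k\operatorname{tr}(B\Sigma B\Sigma)\le\frac{20d}k .$$

By Chebyshev's inequality, the margin is nonpositive with probability at most $320/(kd\tau^4)=320/R^2$. □
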